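\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bf}{\rm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uast}{^{\ast}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Best Complexity Exponent of Fixed-Coefficient Gradient Methods for Strongly Convex Optimization with Locally $\alpha$-H\"older Gradients in Fixed Dimension $n\ge3$}
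\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fixed-Coefficient Methods with H\"older Gradients}
\institute{}
\maketitle

\begin{abstract}
We study explicit linear multistep methods with constant scalar coefficients for minimizing a strongly convex function on $\Rn$ with a locally $\alpha$-H\"older continuous gradient ($0<\alpha<1$). Complexity means the number of iterations needed to come within distance $\eps$ of the minimizer, in the worst case over the function and over starting values near the minimizer. For $n\ge3$, under a mild condition on the constants of the class, every such method has complexity $\Omega(\log(\eps^{-1})\eps^{-(1-\alpha)/(1+\alpha)})$, however many steps it uses. This exponent is sharp in each fixed dimension $n\ge3$: methods with sufficiently many momentum vectors approach it. Nesterov's method with constant parameters does not, as it needs $\Omega(\log(\eps^{-1})\eps^{-2(1-\alpha)/(1+3\alpha)})$ iterations already for $n=5$.
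\end{abstract}

\section{Introduction}

Let $f:\Rn\to\bR$ be continuously differentiable and $\mu$-strongly convex in the Euclidean norm, with minimizer $\bfu\uast$. Chen, Kelley and Wang \cite{CKW25} analyze the gradient descent method $\bfu_{k+1}=\bfu_k-\tau\nabla f(\bfu_k)$, viewed as the forward Euler scheme for the gradient flow, when $\nabla f$ is locally H\"older continuous. We work with the same class of functions.

\begin{definition}
Fix $\alpha\in(0,1)$ and $\beta,\delta,\mu>0$. The class $\cF_n$ consists of the continuously differentiable $\mu$-strongly convex functions on $\Rn$ such that
\[
\norm{\nabla f(\bfu)-\nabla f(\bfv)}\le\beta\norm{\bfu-\bfv}^\alpha\quad\text{whenever }\norm{\bfu-\bfv}\le\delta .
\]
\end{definition}

The class is empty if $\beta<\mu\delta^{1-\alpha}$. We assume throughout that $\beta\ge2\mu\delta^{1-\alpha}$.

It is shown in \cite{CKW25} that, if $\norm{\bfu_0-\bfu\uast}\le\delta$, a suitable fixed stepsize gives $\norm{\bfu_k-\bfu\uast}\le\eps$ within $O(\log(\eps^{-1})\eps^{2\alpha-2})$ iterations. The stepsize has to balance two effects: a small one is slow, and a large one may stagnate away from $\bfu\uast$. We ask how far this balance can be improved by replacing forward Euler with an arbitrary explicit $s$-step method
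\begin{equation}\label{eq:lmm}
\sum_{i=0}^{s}a_i\bfu_{k+i}+\sum_{i=0}^{s-1}h_i\nabla f(\bfu_{k+i})=0,\qquad a_s=1,\quad\sum_{i=0}^sa_i=0 .
\end{equation}
The number $s$ and the real coefficients may depend on $n,\eps,\alpha,\beta,\delta,\mu$, but not on $k$ or $f$. Gradient descent, the heavy-ball method and Nesterov's method with constant parameters all have this form.

\begin{definition}
The \emph{complexity} $K_n(\eps)\in\mathbb{N}\cup\{\infty\}$ of method \eqref{eq:lmm} is the supremum of $\inf\{k\ge s:\norm{\bfu_k-\bfu\uast}\le\eps\}$ over all $f\in\cF_n$ and all starting values $\bfu_0,\dots,\bfu_{s-1}$ within distance $\delta$ of $\bfu\uast$.
\end{definition}

As in \cite{GTD,UPS}, the starting values need not coincide. Our lower bounds use this freedom.

Accelerated methods for H\"older continuous gradients go back to Nemirovskii and Nesterov \cite{NN85}; see also \cite{DGN,Nes15}. In a sequel \cite{CKW26} to their paper, Chen, Kelley and Wang reduce the exponent $2-2\alpha$ to $2(1-\alpha)/(1+\alpha)$ for a fixed stepsize, and to $2(1-\alpha)/(1+3\alpha)$ for a universal accelerated method. The latter corresponds to the classical dimension-free rate. Oracle lower bounds of that order need a dimension that grows with $\eps^{-1}$, because cutting-plane methods converge linearly in fixed dimension \cite{NY}. They therefore say nothing about \eqref{eq:lmm} on a given $\Rn$. For Lipschitz gradients, fixed-dimensional lower bounds were obtained by Ugrinovskii et al.\ \cite{UPS} from gain margins, and by Goujaud et al.\ \cite{GTD} from cycles of the heavy-ball method. We use both ideas. For the subgradient method, Beretta et al.\ \cite{BCCP} show that fixing the dimension removes a logarithm from the last-iterate error.

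Our contribution is to identify the best exponent for \eqref{eq:lmm} in every fixed dimension $n\ge3$. It equals
\[
\frac{1-\alpha}{1+\alpha}.
\]
Theorem~\ref{thm:lower} gives the lower bound, with a logarithmic factor, for all methods \eqref{eq:lmm}. Theorem~\ref{thm:upper} shows that every larger exponent is attained, with a number of steps $s$ that depends on $n$ but not on $\eps$. Thus a linear recursion with constant coefficients can beat the dimension-free exponent. Theorem~\ref{thm:nesterov} shows that Nesterov's method with constant parameters cannot do so when $n\ge5$. For $\alpha=1/2$, the exponents in \cite{CKW25,CKW26} are $1$, $2/3$ and $2/5$, and the best one is $1/3$.

Apart from quadratics, all our hard instances come from the following example.

\begin{example}\label{ex:dist}
Let $C\subset\Rn$ be closed and convex with $0\in C$, let $0<\nu\le\beta/4$, and put
\[
f(\bfu)=\frac\mu2\norm{\bfu}^2+\frac{\nu}{1+\alpha}\dist(\bfu,C)^{1+\alpha}.
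\]
The univariate example in \cite{CKW25} has this form with $C=(-\infty,0]$. The function $f$ is $\mu$-strongly convex with $\bfu\uast=0$. Its gradient is $\mu\bfu+\nu\Phi(\bfu-\Pi_C\bfu)$, where $\Pi_C$ is the projection onto $C$ and $\Phi(\bfw)=\norm{\bfw}^{\alpha-1}\bfw$, $\Phi(0)=0$.

Let $\norm{\bfw'}\le\norm{\bfw}$ and $t=\norm{\bfw-\bfw'}$. Then $\norm{\Phi(\bfw)-\Phi(\bfw')}\le2t^\alpha$. This is clear if $\norm{\bfw}\le t$, and otherwise
\[
\norm{\Phi(\bfw)-\Phi(\bfw')}\le\norm{\bfw}^{\alpha-1}t+\norm{\bfw'}^\alpha-\norm{\bfw}^{\alpha-1}\norm{\bfw'}\le2\norm{\bfw}^{\alpha-1}t\le2t^\alpha .
\]
The map $\bfu\mapsto\bfu-\Pi_C\bfu$ is nonexpansive, and $\mu t+2\nu t^\alpha\le\beta t^\alpha$ for $t\le\delta$. Hence $f\in\cF_n$.
\end{example}

\section{Slow Orbits and Stagnating Orbits}

This section describes two ways in which method \eqref{eq:lmm} can fail. We identify coordinate planes of $\Rn$ with $\bC$ and write
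\[
a(z)=\sum_{i=0}^sa_iz^i,\qquad h(z)=\sum_{i=0}^{s-1}h_iz^i,\qquad P_\lambda=a+\lambda h .
\]
Let $R$ be the largest modulus of a root of $P_\lambda$ over $\lambda\in[\mu,2\mu]$. When $R<1$, we set $N=1/(1-R)$.

\begin{lemma}\label{le:slow}
Let $n\ge2$, $\eps<\delta$ and $K_n(\eps)<\infty$. Then $R<1$ and
\[
K_n(\eps)\ge(N-1)\log(\delta/\eps).
\]
\end{lemma}

\begin{proof}
Take $\lambda\in[\mu,2\mu]$ and a root $z$ of $P_\lambda$ with $|z|=R$. The function $\lambda\norm{\bfu}^2/2$ belongs to $\cF_n$, and for this function every multiple of $z^k$ solves \eqref{eq:lmm}. If $R\ge1$, the orbit $\delta z^{k-s+1}$ gives $K_n(\eps)=\infty$. If $0<R<1$, use the orbit $\delta z^k$ and $\log(1/R)\le1/(N-1)$. The case $R=0$ is trivial. \qed
\end{proof}

The next lemma turns an oscillation into an error $\eps$ in an orthogonal direction. This error can be much larger than the amplitude of the oscillation. The use of the distance to a convex hull follows \cite{GTD}.

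\begin{lemma}\label{le:orbit}
Let $\bfy_k,\bfp_k\in\bR^{n-1}$ and $G,\theta>0$ satisfy, for all $k,l\ge0$,
\begin{gather*}
\sum_{i=0}^sa_i\bfy_{k+i}+\sum_{i=0}^{s-1}h_i(\mu\bfy_{k+i}+\bfp_{k+i})=0,\qquad\norm{\bfy_k}^2+\eps^2\le\delta^2,\\
\norm{\bfp_k}=G,\qquad\ip{\bfp_k,\bfy_k}=2\mu\eps^2,\qquad\ip{\bfp_k,\bfy_k-\bfy_l}\ge\frac\theta2\norm{\bfp_k-\bfp_l}^2 .
\end{gather*}
Put $\Gamma=(G^2+\mu^2\eps^2)^{1/2}$ and suppose that $\theta\Gamma^2\le\mu\eps^2$. If $K_n(\eps)<\infty$, then $\Gamma^{1-\alpha}\theta^{-\alpha}>\beta/4$.
\end{lemma}

\begin{proof}
Suppose that $\nu=\Gamma^{1-\alpha}\theta^{-\alpha}\le\beta/4$. Define
\[
\bfu_k=(\bfy_k,\eps),\qquad\bfn_k=(\bfp_k,-\mu\eps),\qquad\bfc_k=\bfu_k-\theta\bfn_k,
\]
and let $C$ be the closed convex hull of $0$ and all $\bfc_k$. Since the vectors $\bfp_k$ have equal norms,
\[
\ip{\bfn_k,\bfc_k-\bfc_l}=\ip{\bfp_k,\bfy_k-\bfy_l}-\frac\theta2\norm{\bfp_k-\bfp_l}^2\ge0 .
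\]
Also $\ip{\bfn_k,\bfc_k}=\mu\eps^2-\theta\Gamma^2\ge0$. Thus $\bfn_k$ is an outer normal to $C$ at $\bfc_k$, and $\Pi_C\bfu_k=\bfc_k$. The function in Example~\ref{ex:dist} satisfies
\[
\nabla f(\bfu_k)=\mu\bfu_k+\nu\Phi(\theta\bfn_k)=\mu\bfu_k+\bfn_k=(\mu\bfy_k+\bfp_k,0).
\]
As $\sum a_i=0$, the sequence $\bfu_k$ solves \eqref{eq:lmm}. We have $\bfy_k\ne0$, so $\eps<\norm{\bfu_k-\bfu\uast}\le\delta$ for every $k$. Therefore $K_n(\eps)=\infty$. \qed
\end{proof}

From now on we write
\[
Q=\Big(\frac{\beta}{4\mu\,\eps^{1-\alpha}}\Big)^{1/(1+\alpha)} .
\]

\begin{corollary}\label{co:circle}
Let $n\ge3$, $\eps\le\delta/2$ and $K_n(\eps)<\infty$. If $\Lambda\ge\mu$ and $P_{\mu+\Lambda}$ has a root $z$ with $|z|=1$, then $3\Lambda/\mu>Q^2$.
\end{corollary}

\begin{proof}
Take $\bfy_k=\eps\sqrt{2\mu/\Lambda}\,z^k$, $\bfp_k=\Lambda\bfy_k$ and $\theta=1/(3\Lambda)$. Then $\norm{\bfy_k}^2\le2\eps^2$, $\Gamma^2\le3\Lambda\mu\eps^2$ and $\ip{\bfp_k,\bfy_k-\bfy_l}=\norm{\bfp_k-\bfp_l}^2/(2\Lambda)$. Lemma~\ref{le:orbit} applies and gives $(3\Lambda/\mu)^{(1+\alpha)/2}\mu\eps^{1-\alpha}>\beta/4$. \qed
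\end{proof}

\section{A Basic Lower Bound}

We now show that a method which is fast on well-conditioned quadratics has an undamped mode at a moderate curvature. This is a form of the gain margin bound in \cite{KT,UPS}, and we include a short proof.

\begin{lemma}\label{le:margin}
If $R<1$, there is $\Lambda\in(\mu,2048\mu N^2]$ such that $P_{\mu+\Lambda}$ has a root of modulus one.
\end{lemma}

\begin{proof}
The function $H(w)=\mu h(1/w)/P_\mu(1/w)$ is analytic for $|w|<1/R$ and real for real $w$. It satisfies $H(0)=0$, $H(1)=1$ and
\begin{equation}\label{eq:factor}
P_{\mu+\Lambda}(1/w)=P_\mu(1/w)\big(1+\Lambda H(w)/\mu\big).
\end{equation}
By the definition of $R$, it omits $(-\infty,-1]$ on $|w|<1/R$. So $\sqrt{1+H}$ is analytic with positive real part on the disk $|w-1|<1/N$. At $w_0=1-1/(16N)$, Harnack's inequality gives $\sqrt{1+H(w_0)}\ge\frac{15}{17}\sqrt2$. Hence $H(w_0)\ge1/2$.

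Let $t$ be the largest real number such that $H$ takes the value $-t$ on the closed unit disk. Then $t<1$. By the open mapping theorem, $t>0$ and $H$ omits $(-\infty,-t]$ on the open unit disk. In particular, the value $-t$ is taken on the unit circle. Harnack's inequality for $\operatorname{Re}\sqrt{1+H/t}$ on the unit disk yields
\[
\sqrt{1+H(w_0)/t}\le\frac{1+w_0}{1-w_0}\le32N .
\]
Thus $1/t\le2048N^2$. By \eqref{eq:factor}, we may take $\Lambda=\mu/t$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $0<\eps\le\delta/2$. Every method \eqref{eq:lmm} satisfies
\[
K_n(\eps)\ge\bigg(\frac1{80}\Big(\frac{\beta}{4\mu}\Big)^{\frac1{1+\alpha}}\eps^{-\frac{1-\alpha}{1+\alpha}}-1\bigg)\log\frac\delta\eps .
\]
\end{theorem}

\begin{proof}
We may assume $K_n(\eps)<\infty$, so that $R<1$. Lemma~\ref{le:margin} and Corollary~\ref{co:circle} give $6144N^2>Q^2$, and hence $N>Q/80$. Now apply Lemma~\ref{le:slow}. \qed
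\end{proof}

\section{A Refined Lower Bound for Nesterov's Method}

In terms of the points at which gradients are evaluated, Nesterov's method with stepsize $\tau>0$ and momentum $\gamma\in[0,1]$ is \eqref{eq:lmm} with
\begin{equation}\label{eq:nag}
a(z)=(z-1)(z-\gamma),\qquad h(z)=\tau\big((1+\gamma)z-\gamma\big).
\end{equation}
For this method, a fast rotation in one plane can sustain a much wider slow rotation in another. This leads to a larger exponent.

\begin{theorem}\label{thm:nesterov}
Let $n\ge5$. There are $c_0,\eps_0>0$, depending only on $\alpha,\beta,\delta,\mu$, such that for all $\tau>0$, $\gamma\in[0,1]$ and $0<\eps\le\eps_0$, method \eqref{eq:nag} satisfies
\[
K_n(\eps)\ge c_0\log(\eps^{-1})\,\eps^{-\frac{2(1-\alpha)}{1+3\alpha}} .
\]
\end{theorem}

\begin{proof}
Assume $K_n(\eps)<\infty$. By Lemma~\ref{le:slow}, it suffices to bound $N$ below by a multiple of $\eps^{-2(1-\alpha)/(1+3\alpha)}$. In this proof, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute.

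Put $\xi=1-\gamma+\mu\tau$ and let $\zeta_1,\zeta_2$ be the roots of $P_\mu$. Then $(1-\zeta_1)(1-\zeta_2)=\mu\tau$ and $(1-\zeta_1)+(1-\zeta_2)=P_\mu'(1)\in[\xi,2\xi]$. Since $|\zeta_j|\le1-1/N$,
\begin{equation}\label{eq:xi}
\xi\ge\frac1N,\qquad\frac{\xi}{\mu\tau}\le\frac1{1-\zeta_1}+\frac1{1-\zeta_2}\le2N .
\end{equation}
Let $\xi_0$ be a small absolute constant, chosen below.

Suppose first that $\xi\ge\xi_0$. We have $P_\lambda(-1)=0$ for $\lambda=2(1+\gamma)/(\tau(1+2\gamma))\le2/\tau$. Moreover $\lambda>2\mu$, because $R<1$ implies $P_{2\mu}(-1)>0$. Corollary~\ref{co:circle} and \eqref{eq:xi} give $Q^2<6/(\mu\tau)\le12N/\xi_0$, which is stronger than required.

Now suppose that $\xi<\xi_0$. For $|z|=1$, $z\ne1$, the number $\Lambda(z)=-a(z)/h(z)-\mu$ satisfies
\[
\tau\Lambda(z)=|z-1|^2\,\frac{1+(1-\gamma)/(z-1)}{1+\gamma(1-\bar z)}-\mu\tau .
\]
Let $A\ge1$. If $A\xi_0$ is small, there is a multiple $J$ of $3$ such that $\omega_1=2\pi/J$ satisfies $A\xi\le\omega_1^2\le4A\xi$. Put $\omega_2=2\pi/3$, $\Lambda_j=\Lambda(e^{\mathrm i\omega_j})$ and $\phi_j=-\arg\Lambda_j$. Then
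\[
\tau\Lambda_1=\omega_1^2\big(1-\mathrm i\omega_1+O(\omega_1/A+\omega_1^2)\big)-\mu\tau,\qquad0<\mu\tau\le\omega_1^2/A .
\]
As $\xi\to0$, $\tau\Lambda_2$ tends to $6/(5+\mathrm i\sqrt3)$. We can therefore fix $A$ large, and then $\xi_0$ small, so that
\[
\tau|\Lambda_1|\asymp\omega_1^2\asymp\xi,\quad|\phi_1|\le\tfrac54\omega_1\le\tfrac\pi6,\qquad\tau|\Lambda_2|\asymp1,\quad|\phi_2|\le\tfrac\pi6 .
\]

For $G_1,G_2>0$, define vectors in $\bC^2\subset\bR^{n-1}$ by
\[
\bfp_k=\big(G_je^{\mathrm ik\omega_j}\big)_{j=1,2},\qquad\bfy_k=\big(G_je^{\mathrm ik\omega_j}/\Lambda_j\big)_{j=1,2}.
\]
They have period $J$, they satisfy the recursion in Lemma~\ref{le:orbit}, and
\[
\ip{\bfp_k,\bfy_k-\bfy_{k+l}}=\sum_{j=1}^2\frac{2G_j^2}{|\Lambda_j|}\sin\frac{l\omega_j}2\,\sin\Big(\frac{l\omega_j}2+\phi_j\Big).
\]
The second term vanishes if $3\mid l$ and is at least $c\tau G_2^2$ otherwise. The first term is at least $-C\tau G_1^2$ for $|l|\in\{1,2\}$. For $3\le|l|\le J/2$ it is at least $c\tau G_1^2$, because both angles have the same sign and absolute values in $[\omega_1/4,2\pi/3]$. Fix $G_2/G_1$ to be a large absolute constant and put $G^2=G_1^2+G_2^2$. The sum is then at least $c\tau G^2$ whenever $J\nmid l$. Since $\norm{\bfp_k-\bfp_{k+l}}\le2G$, the last displayed condition of Lemma~\ref{le:orbit} holds with $\theta=c\tau$ for all small $c$.

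We have $\ip{\bfp_k,\bfy_k}=\sum_jG_j^2\cos\phi_j/|\Lambda_j|\asymp\tau G^2/\xi$. Choose $G$ to make this equal to $2\mu\eps^2$. Using $\mu\tau\le\xi$, we obtain $\norm{\bfy_k}\le C\eps$ and $\Gamma^2\le C\mu\eps^2\xi/\tau$. All conditions of Lemma~\ref{le:orbit} thus hold when $c$ and $\eps$ are small. By \eqref{eq:xi}, $\Gamma^2\le C\mu^2\eps^2N$ and $1/\theta\le C\mu N^2$. Consequently,
\[
\beta/4<\Gamma^{1-\alpha}\theta^{-\alpha}\le C\mu\,\eps^{1-\alpha}N^{(1+3\alpha)/2},
\]
which is the required bound on $N$. \qed
\end{proof}

\section{Energy Estimates for Aggregated Momentum}\label{sec:energy}

To show that the exponent in Theorem~\ref{thm:lower} is sharp, we use the aggregated momentum method of Lucas et al.\ \cite{AggMo} with a separate stepsize for each momentum vector. Fix integers $p\ge4$ and $q\ge1$, and let $b$ be a large integer. For $0\le i\le q$ put
\[
m=b^p,\quad T_i=m^i,\quad\rho_i=1-1/T_i,\quad\tau=\mu^{-1}(b/m)^{2q},\quad\tau_i=\tau b^{-2i}.
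\]
With $\bfg_k=\nabla f(\bfu_k)$, the method reads
\begin{equation}\label{eq:agg}
\bfu_{k+1}=\bfu_k-\sum_{i=0}^q\tau_i\bfv^i_k,\qquad\bfv^i_{k+1}=\rho_i\bfv^i_k+\bfg_{k+1}.
\end{equation}
Here $\bfv_0^0=\bfg_0$, so that $\bfv^0_k=\bfg_k$ for all $k$. The vectors $\bfv_0^1,\dots,\bfv_0^q$ are arbitrary.

For the rest of the paper, $f\in\cF_n$ and $f(\bfu\uast)=0$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $n,p,q$. All statements hold for $b$ above a threshold depending only on $n,p,q,\alpha,\beta,\delta,\mu$. Define the energies
\[
E^0_k=\frac\tau4\norm{\bfg_k}^2,\qquad E^i_k=\frac{\tau_i}{2\rho_i}\norm{\bfv^i_k}^2\quad(i\ge1),\qquad\cE_k=f(\bfu_k)+\sum_{i=0}^qE^i_k,
\]
and note that $E^i_k\le\tau_i\norm{\bfv_k^i}^2\le4E^i_k$. We call $i$ the \emph{level} of $E^i$.

The plan is as follows. Each iteration creates at most
\[
\Delta=\beta(4\beta\tau)^{(1+\alpha)/(1-\alpha)}
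\]
units of energy. On average, the energy can be amplified by a factor of order $m/b^2$ from one level to the next. We show that in $\Rn$ the total amplification is at most $m^D$, where $D$ does not depend on the number of levels.

We first construct moving averages of the iterates that separate the levels below $\ell$ from the others.

\begin{lemma}\label{le:filter}
For $1\le\ell\le q$ there is $S_\ell\in[\frac12b^2T_{\ell-1},2b^2T_{\ell-1}]$ with
\begin{equation}\label{eq:root}
\sum_{i=0}^q\frac{\tau_iT_i}{T_i-S_\ell}=0 .
\end{equation}
Put $c_i^\ell=(T_i-1)/(T_i-S_\ell)$, $\bfw^\ell_k=-S_\ell\sum_{i=0}^qc_i^\ell\tau_i\bfv_k^i$ and $\bar\bfu^\ell_k=\bfu_{k+1}-\bfw_k^\ell$. Then the following hold.
\begin{enumerate}
\item $0\le c_i^\ell-1\lesssim b^{-2}$ for $i\ge\ell$, and $0\le-c_i^\ell\lesssim T_i/S_\ell$ for $i<\ell$. For all $i$, $|c_i^\ell|\sqrt{\tau_i/\tau_\ell}\lesssim b^{-|i-\ell|}$.
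\item $\bar\bfu^\ell_{k+1}=\bar\bfu_k^\ell+\bfw_k^\ell/S_\ell=(1-1/S_\ell)\bar\bfu^\ell_k+\bfu_{k+1}/S_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitute $tb^2T_{\ell-1}$ for $S_\ell$ in the sum \eqref{eq:root} and divide by $\tau_\ell$. The result is continuous in $t\in[1/2,2]$. As $b\to\infty$, the term $i=\ell$ tends to $1$, the term $i=\ell-1$ tends to $-1/t$, and the others tend to $0$. The intermediate value theorem gives $S_\ell$.

1. The first two bounds follow from the definition and $m\ge b^4$. They give the third directly for $i\ge\ell$. For $d=\ell-i\ge1$ they give $|c_i^\ell|\sqrt{\tau_i/\tau_\ell}\lesssim m^{1-d}b^{d-2}\le b^{-d}$.

2. Drop the index $\ell$. By \eqref{eq:agg},
\[
\bar\bfu_{k+1}-\bar\bfu_k=\sum_{i=0}^q\tau_i\big((Sc_i-1)\bfv^i_{k+1}-Sc_i\bfv_k^i\big),\qquad Sc_i-1=\frac{(S-1)T_i}{T_i-S}.
\]
Insert $\bfv^i_{k+1}=\rho_i\bfv_k^i+\bfg_{k+1}$. The coefficient of $\bfg_{k+1}$ vanishes by \eqref{eq:root}, and that of $\bfv^i_k$ is $-c_i\tau_i$. \qed
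\end{proof}

Define $\bar f_0^\ell=f(\bar\bfu_0^\ell)$ and
\begin{equation}\label{eq:fbar}
\bar f^\ell_{k+1}=\bar f_k^\ell+\frac{f(\bfu_{k+1})-\bar f_k^\ell}{S_\ell},\qquad W_k^\ell=\bar f^\ell_k+\sum_{i=1}^qc_i^\ell E^i_k .
\end{equation}
By convexity and induction, $0\le f(\bar\bfu_k^\ell)\le\bar f_k^\ell$. In the next lemma, the first inequality rests on the inexact oracle view of H\"older continuity \cite{DGN}. The second comes from testing the gradient against a moving average, as with Zames--Falb multipliers \cite{LRP,ZF}.

\begin{lemma}\label{le:energy}
There is $C\lesssim1$ such that, for $k\ge0$ and $1\le\ell\le q$,
\begin{align}
\cE_{k+1}&\le\cE_k-E_k^0+\Delta,\label{eq:E}\\
W^\ell_{k+1}&\le W_k^\ell-\frac{E_k^\ell}{T_\ell}+\frac C{S_\ell}\Big(E^0_{k+1}+\sum_{i<\ell}E_k^i\Big).\label{eq:W}
\end{align}
\end{lemma}

\begin{proof}
Let $t=\norm{\bfu-\bfv}$. Subdividing the segment from $\bfu$ to $\bfv$ shows that $\norm{\nabla f(\bfu)-\nabla f(\bfv)}\le\beta t^\alpha+\beta\delta^{\alpha-1}t$. We have $\beta t^{1+\alpha}\le t^2/(4\tau)+\Delta$ for all $t$, and $\beta\delta^{\alpha-1}\le1/(2\tau)$ for large $b$. Hence
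\begin{equation}\label{eq:upper}
f(\bfv)\le f(\bfu)+\ip{\nabla f(\bfu),\bfv-\bfu}+\frac{\norm{\bfv-\bfu}^2}{2\tau}+\Delta .
\end{equation}
Take $\bfu=\bfu_k$ and $\bfv=\bfu_k-\tau(\bfg_k-\bfg_{k+1})$, and bound $f(\bfv)$ below by the linearization at $\bfu_{k+1}$. This gives
\begin{align*}
f(\bfu_{k+1})-f(\bfu_k)&\le\ip{\bfg_{k+1},\bfu_{k+1}-\bfu_k}-\frac\tau2\norm{\bfg_{k+1}-\bfg_k}^2+\Delta\\
&=-2E^0_{k+1}-2E_k^0-\sum_{i\ge1}\tau_i\ip{\bfg_{k+1},\bfv_k^i}+\Delta .
\end{align*}
For $i\ge1$, squaring the recursion for $\bfv^i$ yields
\begin{equation}\label{eq:square}
-\tau_i\ip{\bfg_{k+1},\bfv_k^i}=\rho_i^2E_k^i-E^i_{k+1}+\frac{\tau_i}{2\rho_i}\norm{\bfg_{k+1}}^2 .
\end{equation}
Since $\sum_{i\ge1}\tau_i/(2\rho_i)\le\tau/4$, we obtain \eqref{eq:E}.

Next, convexity and $c_0^\ell=0$ give
\[
\bar f^\ell_{k+1}-\bar f_k^\ell\le\frac{f(\bfu_{k+1})-f(\bar\bfu_k^\ell)}{S_\ell}\le\frac{\ip{\bfg_{k+1},\bfw_k^\ell}}{S_\ell}=-\sum_{i\ge1}c_i^\ell\tau_i\ip{\bfg_{k+1},\bfv_k^i}.
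\]
By \eqref{eq:root}, $\sum_{i\ge1}c_i^\ell\tau_i/\rho_i=\tau/(S_\ell-1)$. So \eqref{eq:square} implies
\[
W^\ell_{k+1}-W_k^\ell\le-\sum_{i\ge1}c_i^\ell(1-\rho_i^2)E_k^i+\frac{2E^0_{k+1}}{S_\ell-1}.
\]
Now \eqref{eq:W} follows from $1/T_i\le1-\rho_i^2\le2/T_i$ and Lemma~\ref{le:filter}. \qed
\end{proof}

We next average over time. Put $Z_k=\max\{\cE_k,\bar f_k^1,\dots,\bar f_k^q\}$.

\begin{assumption}\label{asp:window}
The window $I=\{t_0,\dots,t_1\}$ consists of $m^{j+1}$ consecutive nonnegative integers, where $0\le j\le q$. The number $M\ge\Delta$ satisfies $Z_k\le M$ for all $k\in I$.
\end{assumption}

Let $\av_I$ denote the average over $k\in I$, and set
\[
e_\ell=\frac{\av_IE_k^\ell}{M},\qquad F_\ell=\sum_{i\le\ell}e_i\le1,\qquad A_\ell=T_\ell\sqrt{\tau_\ell M}=(m/b)^\ell\sqrt{\tau M}.
\]

\begin{lemma}\label{le:avg}
Let Assumption~\ref{asp:window} hold.
\begin{enumerate}
\item $F_0\lesssim\Delta/M+m^{-j-1}$, and for $0\le i\le\ell\le j$,
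\begin{equation}\label{eq:growth}
F_\ell\lesssim(m/b^2)^{\ell-i}F_i+m^{\ell-j-1}.
\end{equation}
\item $\av_I\ip{\bfg_k,\bfu_k-\bfu_{t_0}}\lesssim M\sqrt{F_q}$ and $\norm{\av_I\bfg_k}\lesssim(m^{-1}+\sqrt{F_j})M/A_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Sum \eqref{eq:E} and \eqref{eq:W} over $t_0\le k<t_1$, using $|W_k^\ell|\lesssim M$ and $E^\ell_{t_1}\le M$. This gives the bound on $F_0$ and $e_\ell\lesssim(m/b^2)F_{\ell-1}+m^{\ell-j-1}$. Iterating the latter gives \eqref{eq:growth}.

2. Put $\bfx_k^i=\sum_{t=t_0}^{k-1}\bfv^i_t$, so that $\bfu_k-\bfu_{t_0}=-\sum_i\tau_i\bfx_k^i$. For $k>t_0$,
\begin{equation}\label{eq:g}
\bfg_k=\bfv_k^i-\bfv^i_{k-1}+(\bfx_k^i-\bfx^i_{k-1})/T_i .
\end{equation}
Since $\sum_{k=t_0+1}^{t_1}\ip{\bfx_k^i-\bfx_{k-1}^i,\bfx_k^i}\ge\frac12\norm{\bfx^i_{t_1}}^2\ge0$, summation by parts gives
\[
-\sum_{k\in I}\ip{\bfg_k,\bfx_k^i}\le\sum_{t\in I}\ip{\bfv_t^i-\bfv^i_{t_1},\bfv_t^i}\le4\sqrt{M/\tau_i}\,\sum_{t\in I}\norm{\bfv_t^i}.
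\]
Moreover $\av_I\norm{\bfv_k^i}\le2\sqrt{Me_i/\tau_i}$. Multiplying by $\tau_i/|I|$ and summing over $i$ proves the first bound. For the second, \eqref{eq:g} gives $\sum_{k\in I}\bfg_k=\bfg_{t_0}+\bfv^j_{t_1}-\bfv^j_{t_0}+\bfx^j_{t_1}/T_j$. The first three vectors on the right have norm at most $2\sqrt{M/\tau_j}=2T_jM/A_j$, and the last has norm at most $2|I|\sqrt{e_j}M/A_j$. Divide by $|I|=mT_j$. \qed
\end{proof}

The dimension enters through the next lemma. It says that the average energy is concentrated near at most $n$ levels. Put
\[
\psi(t)=(m/b)^t\quad(t\le0),\qquad\psi(t)=b^{-t}\quad(t>0).
\]

\begin{lemma}\label{le:peaks}
Let Assumption~\ref{asp:window} hold. There are $\lambda_1,\dots,\lambda_n\in\{0,\dots,j\}$ such that
\[
e_\ell\lesssim m^2\sum_{r=1}^n\psi(\ell-\lambda_r)\qquad(0\le\ell\le j).
\]
\end{lemma}

\begin{proof}
The case $j=0$ is trivial, so let $j\ge1$. Consider the seminorm $\sigma(\bfw)=\av_I|\ip{\bfg_k,\bfw}|$ and the finite set
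\[
\cW=\big\{\min\{1,A_j/A_\ell\}\,\bfw_k^\ell:\ k\in I,\ 1\le\ell\le q\big\}.
\]

\emph{Step 1: $\sigma\lesssim mM$ on $\cW$.} Suppose that $f(\bfy)\le2M$. For $k\in I$, convexity gives
\[
\ip{\bfg_k,\bfy-\bfu_{t_0}}\le2M+\ip{\bfg_k,\bfu_k-\bfu_{t_0}},
\]
and the right side is at least $2M-f(\bfu_{t_0})\ge0$. Using $|x|=2x_+-x$ and Lemma~\ref{le:avg}, we obtain
\begin{equation}\label{eq:sigma}
\sigma(\bfy-\bfu_{t_0})\lesssim M+M\norm{\bfy-\bfu_{t_0}}/A_j .
\end{equation}
By Lemma~\ref{le:filter}, $\norm{\bfw_k^\ell}\lesssim S_\ell\sqrt{\tau_\ell M}\le A_\ell$ on $I$, so $\norm{\bfw}\lesssim A_j$ on $\cW$. The same lemma gives
\[
\bfu_{k+1}-\bfu_{t_0+1}=\bfw_k^j-\bfw^j_{t_0}+\sum_{t=t_0}^{k-1}\bfw_t^j/S_j .
\]
As $\norm{\bfu_{t_0+1}-\bfu_{t_0}}\lesssim A_0$, it follows that $\norm{\bfu_{k+1}-\bfu_{t_0}}\lesssim mA_j$ for $k\in I$. Each element of $\cW$ equals $\bfu_{k+1}-\bfy$ with $\bfy$ on the segment from $\bfu_{k+1}$ to $\bar\bfu_k^\ell$. On this segment $f\le2M$, because $f(\bfu_{k+1})\le\cE_k+\Delta$ and $f(\bar\bfu_k^\ell)\le\bar f_k^\ell$. Applying \eqref{eq:sigma} to $\bfu_{k+1}$ and to $\bfy$ proves the claim.

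\emph{Step 2: an adapted basis.} For $r=1,\dots,n$, choose $\bfw_{(r)}\in\cW$ at maximal distance $d_r$ from the span of $\bfe_1,\dots,\bfe_{r-1}$. Then choose a unit vector $\bfe_r$ orthogonal to this span with
\[
d_r\bfe_r=\bfw_{(r)}-\sum_{i<r}\ip{\bfw_{(r)},\bfe_i}\bfe_i .
\]
We have $|\ip{\bfw,\bfe_r}|\le d_r$ on $\cW$. Therefore $d_r\sigma(\bfe_r)\le\sigma(\bfw_{(r)})+\sum_{i<r}d_i\sigma(\bfe_i)$, and by induction $d_r\sigma(\bfe_r)\lesssim mM$. Let $\lambda_r$ be the least $\ell\in\{0,\dots,j\}$ with $A_\ell\ge d_r$, or $j$ if there is none.

Fix $r$, write $\lambda=\lambda_r$, and put $y_{\ell,k}=\sqrt{\tau_\ell/M}\,|\ip{\bfv_k^\ell,\bfe_r}|$. Then $y_{\ell,k}\le2$ on $I$. It suffices to prove $\av_Iy_{\ell,k}^2\lesssim m^2\psi(\ell-\lambda)$ for $0\le\ell\le j$.

\emph{Step 3: the levels $\ell\le\lambda$.} We may assume $\lambda\ge1$, so that $d_r>A_{\lambda-1}$. The recursion for $\bfv^\ell$ gives
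\[
\sum_{k\in I}|\ip{\bfv_k^\ell,\bfe_r}|\le T_\ell\big(|\ip{\bfv^\ell_{t_0},\bfe_r}|+|I|\,\sigma(\bfe_r)\big).
\]
Hence $\av_Iy_{\ell,k}^2\le2\av_Iy_{\ell,k}\lesssim m^{\ell-j-1}+mA_\ell/d_r\lesssim m^2(m/b)^{\ell-\lambda}$.

\emph{Step 4: the levels $\ell>\lambda$.} We may assume $\lambda<j$, so that $d_r\le A_\lambda$. Fix $k\in I$ and write $\ell'=\min\{\ell,j\}$. For $\lambda<\ell\le q$ we have
\[
|\ip{\bfw_k^\ell,\bfe_r}|\le d_rA_\ell/A_{\ell'}\le A_\ell\,b^{-(\ell'-\lambda)}.
\]
Divide by $S_\ell\sqrt{\tau_\ell M}\ge A_\ell/m$ and isolate the term $i=\ell$ in the definition of $\bfw_k^\ell$. By Lemma~\ref{le:filter},
\[
y_{\ell,k}\lesssim m\,b^{-(\ell'-\lambda)}+\sum_{i\ne\ell}b^{-|i-\ell|}y_{i,k}\qquad(\lambda<\ell\le q).
\]
Let $Y=\max_{0\le\ell\le q}b^{(\ell'-\lambda)/2}y_{\ell,k}$. The terms with $\ell\le\lambda$ are at most $2$. Since $|\ell'-i'|\le|\ell-i|$, the last inequality gives $Y\lesssim m+b^{-1/2}Y$. Thus $Y\lesssim m$ for large $b$, and $y_{\ell,k}^2\lesssim m^2b^{-(\ell-\lambda)}$ for $\lambda<\ell\le j$. \qed
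\end{proof}

Just below each $\lambda_r$, the function $\psi$ falls by a factor $m/b$ per level, whereas \eqref{eq:growth} lets the energy rise by only $m/b^2$ per level. A long gap between consecutive $\lambda_r$ therefore blocks the amplification.

\begin{lemma}\label{le:block}
Let Assumption~\ref{asp:window} hold with $M\ge m^D\Delta$, where $D=2(5p^2)^{n+1}$. Then $F_\ell\lesssim m^{-2}+m^{\ell-j-1}$ for $0\le\ell\le j$.
\end{lemma}

\begin{proof}
Order the levels of Lemma~\ref{le:peaks} as $\lambda_1\le\dots\le\lambda_n$, and put $\lambda_0=0$, $\lambda_{n+1}=j$ and $D_r=2(5p^2)^{n+1-r}$. We prove by induction on $r\le n+1$ that
\begin{equation}\label{eq:ind}
F_\ell\lesssim m^{-D_r}+m^{\ell-j-1}\qquad(\ell\le\lambda_r).
\end{equation}
The case $r=0$ is in Lemma~\ref{le:avg}, and the case $r=n+1$ is the assertion.

Assume \eqref{eq:ind} for some $r\le n$, and let $\lambda_r<\ell\le\lambda_{r+1}$. Put $L=2pD_{r+1}$ and $L'=2pL$. Since $m=b^p$, $p\ge4$ and $D_{r+1}\ge2$,
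\begin{equation}\label{eq:small}
\max\big\{m^{L+L'-D_r},\ m^{2+L}b^{-L'},\ m^2b^{-L}\big\}\le m^{-D_{r+1}}.
\end{equation}
By \eqref{eq:growth} and \eqref{eq:ind},
\begin{equation}\label{eq:near}
F_i\lesssim m^{i-\lambda_r-D_r}+m^{i-j-1}\qquad(\lambda_r\le i\le j).
\end{equation}
This settles the case $\ell\le\lambda_r+L+L'$. Otherwise, Lemma~\ref{le:peaks} gives $e_i\lesssim m^2b^{-L'}+m^2(b/m)^L$ for $\lambda_r+L'<i\le\ell-L$. Together with \eqref{eq:near} at $i=\lambda_r+L'$, this yields
\[
F_{\ell-L}\lesssim m^{L'-D_r}+m^{\ell-L-j-1}+m^2b^{-L'}+m^2(b/m)^L .
\]
Applying \eqref{eq:growth} with $i=\ell-L$, we obtain
\[
F_\ell\lesssim m^{L+L'-D_r}+m^{\ell-j-1}+m^{2+L}b^{-L'}+m^2b^{-L}.
\]
By \eqref{eq:small}, the induction is complete. \qed
\end{proof}

\section{A Matching Complexity Result}

We now pass from time averages to individual iterates.

\begin{lemma}\label{le:contract}
Suppose that $M\ge m^D\Delta$ and that $Z_k\le M$ on a window of $m^{q+1}$ consecutive indices ending at $t$. Then $\cE_t\le M/8$.
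\end{lemma}

\begin{proof}
For $0\le j\le q$, let $I_j$ be the window of length $m^{j+1}$ ending at $t$. Lemma~\ref{le:block} applies to each $I_j$.

On $I_q$ we have $F_q\lesssim1/m$ and $A_q=\sqrt{M/\mu}$. The first index $t_0$ of $I_q$ satisfies $\norm{\bfu_{t_0}-\bfu\uast}\le\sqrt{2M/\mu}$ by strong convexity. Lemma~\ref{le:avg} now gives
\[
\av_{I_q}f(\bfu_k)\le\av_{I_q}\ip{\bfg_k,\bfu_k-\bfu_{t_0}}+\ip{\av_{I_q}\bfg_k,\bfu_{t_0}-\bfu\uast}\lesssim M/\sqrt m .
\]
Since $m\ge b^4$, it follows that $\av_{I_q}\cE_k\lesssim M/b^2$.

Next we show that, for $1\le j\le q$,
\begin{equation}\label{eq:down}
\av_{I_{j-1}}\cE_k-\av_{I_j}\cE_k\lesssim M/b^2 .
\end{equation}
On $I_j$ we have $F_{j-1}\lesssim m^{-2}$. For $k\le k'$ in $I_j$, inequality \eqref{eq:W} therefore gives
\[
W^j_{k'}-W_k^j\lesssim m^{j+1}m^{-2}M/S_j\lesssim M/b^2 .
\]
As $I_{j-1}$ is a final segment of $I_j$, \eqref{eq:down} holds with $W^j$ in place of $\cE$. It remains to check that $|\av_J(W_k^j-\cE_k)|\lesssim M/b^2$ for $J\in\{I_{j-1},I_j\}$. Write
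\[
W_k^j-\cE_k=\big(\bar f_k^j-f(\bfu_k)\big)+\sum_{i<j}(c_i^j-1)E_k^i+\sum_{i\ge j}(c_i^j-1)E_k^i .
\]
Telescoping \eqref{eq:fbar} bounds the absolute value of the average of the first term by $(S_j+1)M/|J|\lesssim b^2M/m$. The second term has average $O(M/m)$ by Lemma~\ref{le:block}. The third is $O(M/b^2)$ by Lemma~\ref{le:filter}. This proves \eqref{eq:down}.

Finally, \eqref{eq:E} gives $\cE_t\le\av_{I_0}\cE_k+m\Delta$, and $m\Delta\le M/m$. Adding these estimates, we get $\cE_t\lesssim M/b^2$. Hence $\cE_t\le M/8$ for large $b$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge1$ and $\eta>0$. There are an integer $s$, depending only on $n,\alpha,\eta$, and constants $C_1,\eps_1>0$, depending also on $\beta,\delta,\mu$, with the following property. For each $0<\eps\le\eps_1$ there is an $s$-step method \eqref{eq:lmm} such that
\[
\norm{\bfu_k-\bfu\uast}\le\eps\qquad\text{for all }k\ge C_1\,\eps^{-\frac{1-\alpha}{1+\alpha}-\eta},
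\]
for every $f\in\cF_n$ and all starting values within distance $\delta$ of $\bfu\uast$.
\end{theorem}

\begin{proof}
Here constants in $O(\cdot)$ may depend on $n,p,q,\alpha,\beta,\delta,\mu$.

We first write \eqref{eq:agg} in the form \eqref{eq:lmm}. Let $\pi(z)=\prod_{i=1}^q(z-\rho_i)$. If $z$ denotes the forward shift, then $(z-\rho_i)\bfv^i=z\bfg$. So every orbit of \eqref{eq:agg} solves \eqref{eq:lmm} with $s=q+1$ and
\[
a(z)=(z-1)\pi(z),\qquad h(z)=\tau\pi(z)+\sum_{i=1}^q\tau_i\frac{z\,\pi(z)}{z-\rho_i}.
\]
Conversely, let $\bfu_0,\dots,\bfu_q$ be given within distance $\delta$ of $\bfu\uast$. Their gradients have norm at most $\beta\delta^\alpha$. The first $q$ steps of \eqref{eq:agg} reproduce these points exactly when $\sum_{i=1}^q\rho_i^k\tau_i\bfv_0^i$ takes a prescribed value for each $0\le k<q$. This is a Vandermonde system whose nodes are at least $m^{-q}$ apart. It has a solution with $\norm{\bfv_0^i}\le b^{O(1)}$. Thus the orbit of the multistep method is an orbit of \eqref{eq:agg}. By \eqref{eq:upper} with $\bfu=\bfu\uast$, it satisfies $Z_0\le b^{O(1)}$.

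Put $B=m^{q+1}$. Suppose that $M\ge m^D\Delta$ and that $Z_k\le M$ on the window of length $B$ ending at $t$. Lemma~\ref{le:contract} and \eqref{eq:E} give $\cE_{t+1}\le M/8+\Delta\le M$, and then $Z_{t+1}\le M$ by \eqref{eq:fbar}. By induction, $Z_k\le M$ and $\cE_k\le M/8$ for all $k\ge t$. Since $S_\ell\le B/m$, \eqref{eq:fbar} gives $\bar f_k^\ell\le M/8+e^{-m}M\le M/2$ for $k\ge t+B$. So $Z_k\le M/2$ on the window of length $B$ ending at $t+2B$.

On the first window, $Z_k\le Z_0+B\Delta\le b^{O(1)}\Delta$. Starting from a suitable power of two times $m^D\Delta$, we reach $M=m^D\Delta$ after $O(\log b)$ halvings. Hence, from some index $k=O(b^{p(q+1)}\log b)$ onward,
\[
\norm{\bfu_k-\bfu\uast}\le\sqrt{2m^D\Delta/\mu}=O(b^{-\kappa}),\qquad\kappa=q(p-1)\frac{1+\alpha}{1-\alpha}-\frac{pD}2 .
\]
The number $D$ does not depend on $q$, and therefore
\[
\lim_{q\to\infty}\frac{p(q+1)}\kappa=\frac p{p-1}\cdot\frac{1-\alpha}{1+\alpha}.
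\]
Choose $p$, and then $q$, so that $\kappa>0$ and $p(q+1)/\kappa<(1-\alpha)/(1+\alpha)+\eta$. Taking $b=\lceil C\eps^{-1/\kappa}\rceil$ with a sufficiently large constant $C$ completes the proof. \qed
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the exponent.

\begin{corollary}
Fix $n\ge3$, and let $K_n\uast(\eps)$ be the minimum of $K_n(\eps)$ over all methods \eqref{eq:lmm}. Then
\[
\lim_{\eps\to0}\frac{\log K_n\uast(\eps)}{\log(\eps^{-1})}=\frac{1-\alpha}{1+\alpha}.
\]
\end{corollary}

\section{Conclusion}

In every fixed dimension $n\ge3$, replacing forward Euler by other explicit linear multistep schemes with constant coefficients can bring the exponent $2-2\alpha$ of \cite{CKW25} arbitrarily close to $(1-\alpha)/(1+\alpha)$, and no lower. A faster scheme would have an undamped oscillation that keeps it away from the minimizer of some function in Example~\ref{ex:dist}. For $n\ge5$, Nesterov's method with constant parameters cannot go below the dimension-free exponent $2(1-\alpha)/(1+3\alpha)$.

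The method in Theorem~\ref{thm:upper} serves to prove sharpness. Our choice of $s$ grows exponentially with $n$, and we make no claim about its practical value. We have not determined the best exponent for $n\le2$, for a prescribed number of steps, or when all starting values are required to coincide.

\end{document}
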